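# The Exact Price of Limited Attribute Observation for Every Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that may read only $k\ge2$ of the $d$ attributes of each training example can still minimize the squared loss over linear predictors. Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) asked what can be done for other losses. We answer this question, in their $\ell_1$ setting, for every convex Lipschitz loss. With $T$ examples and $d\ll T\ll d^2$, the minimax excess risk converges to a number $\Gamma_k$ that measures how well a polynomial of degree $k-1$ can act as a subgradient of the loss. The upper and lower bounds agree exactly. The optimal policy solves a polynomial moment condition and uses its current estimate to choose which attributes to read. For policies that choose attributes in advance, the corresponding limit is $\Gamma_1$, however large $k$ is. We show that $\Gamma_k\sim2\beta/k$ for the absolute loss, where $\beta=0.2801\ldots$ is Bernstein's constant, and that $\Gamma_k=\Theta(e^{-2k\operatorname{arsinh}(\pi/B)})$ for logistic regression with radius $B$. For smooth, strongly convex classification losses, even unlimited data improve on $\Gamma_k$ only by a factor $1-o(1)$ as $k\to\infty$.

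## 1 Introduction

Training data are often assembled under a limit on what can be measured about each subject. A patient agrees to a few tests, and a respondent answers a few questions. The analyst decides which ones, and can decide differently for the next subject. The fitted model may use all the attributes, although no training record contains more than a handful.

Can more subjects make up for fewer measurements? For least squares they can. The gradient of the squared loss involves only pairs of attributes, and a number of examples nearly linear in the dimension is enough [13]. Cesa-Bianchi et al. [8], who began this line of work, left other losses as an open direction. Bullins et al. [6] later showed that for the absolute and hinge losses some error survives any amount of data. These works do not determine how much error survives, or which property of the loss controls it.

Our approach resembles the online moment selection framework of Gupta et al. [12]. They describe a target by moment conditions, each computable from a single data source, and use the current estimate to decide which source to query next. Here the sources are the subsets of $k$ attributes. The first-order condition of a general loss cannot be evaluated from these sources, so the moment condition itself has to be designed. We find the best polynomial condition and prove that no learner of any kind does better with $o(d^2)$ examples.

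Section 4 treats horizons $d\ll T\ll d^2$. This range includes the attribute-efficient regime, in which $T$ is nearly linear in $d$. We show that the minimax excess risk tends to $\Gamma_k$ for adaptive policies and to $\Gamma_1$ for fixed ones. The upper bound is a reduction to a multi-armed bandit. The lower bound turns a solution of the program dual to $\Gamma_k$ into a distribution with a hidden set of useful attributes.

Section 5 removes the restriction on $T$ and also covers Euclidean norm constraints. Consistent learning is possible only for polynomial losses, apart from a trivial case. For smooth, strongly convex losses, the error that remains is of the order of the *square* of the polynomial approximation error of the derivative. Section 6 evaluates $\Gamma_k$ for the standard losses.

## 2 Related Work

Ben-David and Dichterman [2] introduce learning from a bounded number of attributes per example. For the squared loss, [8] give an efficient algorithm that samples attributes in proportion to the current weights, a device that we also use. Hazan and Koren [13] obtain the optimal dependence on $d$ up to a logarithm, and Kukliansky and Shamir [14] adapt the sampling to second moments. For support-vector regression, [13] relax the budget so that it holds only in expectation. Under a hard budget, [6] prove positive limits on precision for the absolute, hinge and one-attribute squared losses, and give a general algorithm whose guarantee does not match them. The preprint [21] concerns learning with erasures. Our result is an exact value, and it applies to all convex Lipschitz losses.

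Several of our tools have a history. Products of independent noisy copies are used to estimate nonlinear gradients in [9, 13], and polynomial surrogates for convex losses appear in local privacy [20]. Lower bounds from the duality between moment matching and polynomial approximation are standard in functional estimation [16, 7], and Bernstein's constant also appears in [7]. Related arguments occur in cryptography [4] and non-interactive learning [10]. Shamir [17] uses a hidden correlated pair of coordinates to force a quadratic number of partial observations. The approximation problem here differs from uniform approximation: it asks for a polynomial $\epsilon$-subgradient, in the sense of Brøndsted and Rockafellar [5].

Gupta et al. [12] assume that the available moments identify the target, and they optimize the asymptotic variance. They show that plug-in policies match an oracle, while other fixed allocations have constant regret. In our problem the target is generally not identified and the obstacle is bias, but a similar separation holds.

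## 3 Preliminaries

Examples $(x,y)\in[-1,1]^d\times\mathcal Y$ are drawn independently from an unknown distribution $D$. Predictors lie in $\mathcal W=\{w:\|w\|_1\le1\}$ and have risk $\mathcal L_D(w)=\mathbf E\,\ell(\langle w,x\rangle,y)$. Any other radius can be absorbed into the loss.

**Assumption 1.** The loss $\ell:[-1,1]\times\mathcal Y\to\mathbb R$ is bounded and measurable. For every $y$, it is convex and $L$-Lipschitz in its first argument.

We write $\ell'$ for a subgradient in the first argument. We call $\ell$ *trivial* if $\ell(0,y)\le\ell(a,y)$ for all $a,y$, in which case $w=0$ is always optimal.

A *policy* receives the labels of $T$ examples. It then queries attributes one at a time, at most $k$ per example, and outputs $\widehat w\in\mathcal W$. It may randomize and revisit examples, and each query may depend on everything seen so far. A policy is *fixed* if its queries are chosen independently of the data.

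**Definition 1 (Minimax risk and precision limit).** Let

$$
R_k(T,d)=\inf_{\text{policies}}\ \sup_D\ \Big(\mathbf E\,\mathcal L_D(\widehat w)-\min_{u\in\mathcal W}\mathcal L_D(u)\Big),
\qquad
\Pi_k=\sup_d\inf_T R_k(T,d).
$$

We write $R_k^{\rm fix}(T,d)$ when the infimum is over fixed policies.

Let $(p_y)_{y\in\mathcal Y}$ be polynomials of degree less than $k$. They define the moment

$$
g(w)=\mathbf E\big[p_y(\langle w,x\rangle)\,x\big].
$$

Each monomial in $g$ involves at most $k$ attributes. The associated moment condition is $\langle g(w),w-u\rangle\le0$ for all $u\in\mathcal W$. At an interior point it says that $g(w)=0$.

**Example 1 (Least squares).** For $\ell(a,y)=(a-y)^2$ and $k=2$, take $p_y(a)=2(a-y)$. Then $g=\nabla\mathcal L_D$, and the moment condition characterizes the minimizers.

For other losses, we solve a moment condition and then multiply the solution by a scalar $\tau$. The next definition measures the cost of doing so.

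**Definition 2 (Oracle gap).** Let

$$
\gamma_k(\tau,y)=\min_{\deg p<k}\ \max_{a,b\in[-1,1]}\big\{\ell(\tau a,y)-\ell(b,y)-p(a)(a-b)\big\},
$$

$$
\Gamma_k=\min_{\tau\in[-1,1]}\ \sup_{y\in\mathcal Y}\gamma_k(\tau,y).
$$

Thus $\gamma_k(1,y)$ is the least $\epsilon$ for which some polynomial of degree less than $k$ is an $\epsilon$-subgradient of $\ell(\cdot,y)$ everywhere. The program is jointly convex in $\tau$ and the polynomials, and it does not involve $d$ or $T$. Taking $a=b=0$ shows that $\Gamma_k\ge0$. Taking $\tau=0$ and $p=0$ shows that $\Gamma_k\le L$.

We use $E_n(f)$ for the error of best uniform approximation to $f$ on $[-1,1]$ by polynomials of degree at most $n$. The classical facts about it that we use can be found in [11].

## 4 Adaptive Attribute Collection

This section gives two properties of the oracle gap, then a policy that attains it, and then the lower bounds. The proofs are in Appendix A.

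Let $\mathcal M_k$ be the set of laws of $(a,b,y)\in[-1,1]^2\times\mathcal Y$ that use finitely many labels and satisfy

$$
\mathbf E\big[a^j(a-b)\mid y\big]=0,\qquad j=0,\dots,k-1. \tag{1}
$$

**Proposition 1 (Duality).** The minima in Definition 2 are attained, and

$$
\Gamma_k=\sup_{\mu\in\mathcal M_k}\ \min_{\tau\in[-1,1]}\mathbf E_\mu\big[\ell(\tau a,y)-\ell(b,y)\big].
$$

So $\Gamma_k$ is the largest advantage that a prediction $b$ can have over every shrunken version of $a$, when no low-degree function of $a$ is correlated with $b-a$.

**Proposition 2 (Zero gap).** $\Gamma_k=0$ if and only if $\ell$ is trivial or every $\ell(\cdot,y)$ is a polynomial of degree at most $k$.

### 4.1 Solving the Moment Condition Online

Fix an optimal $\tau$ and optimal polynomials $p_y(a)=\sum_{j<k}c_{y,j}a^j$. Appendix A.1 shows that $\sum_j|c_{y,j}|\le M:=6^kL$. Definition 2 gives

$$
\mathcal L_D(\tau w)-\mathcal L_D(u)\le\Gamma_k+\langle g(w),w-u\rangle
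\qquad\text{for all }w,u\in\mathcal W. \tag{2}
$$

It is therefore enough to satisfy the moment condition on average. The policy represents its estimate as a distribution on $V=\{\pm e_1,\dots,\pm e_d\}$, and draws all $k$ queries from that distribution.

> **Algorithm 1.** Set $\eta=\sqrt{2/T}$ and $G(v)=0$ for all $v\in V$. For $t=1,\dots,T$:
>
> 1. Let $q_t$ minimize $\sum_v\big(q(v)G(v)-\frac2\eta\sqrt{q(v)}\big)$ over distributions $q$ on $V$. Put $w_t=\sum_vq_t(v)v$.
> 2. Draw $v_1,\dots,v_k$ independently from $q_t$, and read $\xi_j=\langle v_j,x_t\rangle$.
> 3. Put $\widehat p_t=\sum_{j<k}c_{y_t,j}\,\xi_1\cdots\xi_j$, where the empty product is $1$.
> 4. Add $(1+\widehat p_t\xi_k/M)/(2q_t(v_k))$ to $G(v_k)$.
>
> Output $\widehat w=\frac\tau T\sum_tw_t$.

Steps 1 and 4 are the bandit algorithm of Audibert and Bubeck [1], in its regularized-leader form.

**Theorem 1 (Risk of Algorithm 1).** For all $k$, $T$ and $d$,

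$$
R_k(T,d)\le\Gamma_k+8M\sqrt{d/T}.
$$

The polynomials need not be monotone, so $g$ need not be the gradient of a convex function. The proof uses only (2) and the conditional unbiasedness of the sample moments.

### 4.2 Optimality among All Policies

**Theorem 2 (Exact minimax risk).** For all $k,T,d$ and every integer $1\le m\le d$,

$$
R_k(T,d)\ge\Gamma_k-L\left(\frac1{\sqrt m}+\frac{2m}d+\binom k2\frac{Tm^2}{d^2}\right).
$$

Consequently, suppose that (i) $k$ is fixed, (ii) $T/d\to\infty$, and (iii) $T/d^2\to0$. Then

$$
R_k(T,d)\longrightarrow\Gamma_k .
$$

To prove the bound, we draw $(a,b,y)$ from a dual solution. The attributes are independent signs with mean $a$, except for a hidden set of $m$ attributes with mean $b$. By (1), a query set containing only one hidden attribute carries no trace of it. The policy must read two hidden attributes in the same example, which takes order $d^2$ attempts. Until then, it can do essentially no better than a multiple of $a$.

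When $k=1$, the last term vanishes. Hence $\Pi_1=\Gamma_1$.

### 4.3 Fixed Policies

**Theorem 3 (Risk of fixed policies).** Suppose that (i) $k$ is fixed, (ii) $T/(d\log d)\to\infty$, and (iii) $T/d^2\to0$. Then $R^{\rm fix}_k(T,d)\to\Gamma_1$.

In this range, a fixed policy gains nothing from a second attribute. The value of adapting is exactly $\Gamma_1-\Gamma_k$.

## 5 Incorporating an Unlimited Horizon

We now turn to the precision limit $\Pi_k$, the kind of quantity studied in [6]. We also consider the Euclidean problem, in which $\|x\|_2\le1$ and $\|w\|_2\le1$, and write $\Pi_k^{\rm euc}$ for its precision limit. The proofs are in Appendix B.

**Theorem 4 (Precision limits).** Suppose that $\ell$ is not trivial. Then $\Pi_k\le\Gamma_k$ and $\Pi_k^{\rm euc}\le\Gamma_k$.

*Case (a):* Each of the two limits is zero if and only if every $\ell(\cdot,y)$ is a polynomial of degree at most $k$.

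*Case (b):* Suppose that every $\ell(\cdot,y)$ is twice continuously differentiable, with $0<\alpha\le\ell''\le\Lambda$. Let $\mathcal E_k=\sup_yE_{k-1}(\ell'(\cdot,y))$. Then there is $c_\ell>0$, depending only on $\ell$, such that $\Pi_k$, $\Pi_k^{\rm euc}$ and $\Gamma_k$ all lie in

$$
\left[\frac{c_\ell\,\mathcal E_k^2}{6\Lambda},\ \frac{\mathcal E_k^2}{2\alpha}\right].
$$

*Case (c):* Suppose, in addition to the conditions of Case (b), that $\mathcal Y$ is finite and every $\ell(\cdot,y)$ is infinitely differentiable on $[-1,1]$. Then $\Pi_k\ge(1-o(1))\Gamma_k$ as $k\to\infty$.

A policy with unlimited data can examine every set of $k$ attributes, so a hidden set is of no use. These proofs instead construct two distributions with identical marginals on all such sets. In Case (c), the dual solution has $b$ very close to $a$. This lets us cancel the higher odd moments of $b-a$ at negligible cost.

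For general losses, some restriction on $T$ in Theorem 2 is necessary.

**Proposition 3 (Large horizons can help).** For every even $k$, there is a loss satisfying Assumption 1 with $\Pi_k\le2$ and $\Gamma_k\ge k/26$.

## 6 Examples

Bernstein [3] proved that, for each $c\in(-1,1)$,

$$
\lim_{k\to\infty}kE_k(|\cdot-c|)=\beta\sqrt{1-c^2}, \tag{3}
$$

where $\beta=0.280169\ldots$ is an absolute constant [19].

**Theorem 5 (Standard losses).** The oracle gaps are as follows. The radius $B>0$ is fixed, and the asymptotics are as $k\to\infty$.

| Loss | Labels | $\Gamma_k$ |
|---|---|---|
| Squared, $(a-y)^2$ | $[-1,1]$ | $1/2$ for $k=1$, and $0$ for $k\ge2$ |
| Absolute, $\lvert a-y\rvert$ | $[-1,1]$ | $(2\beta+o(1))/k$ |
| Hinge, $(1-Bya)_+$ with $B>1$ | $\{\pm1\}$ | $(\beta\sqrt{B^2-1}+o(1))/k$ |
| Logistic, $\log(1+e^{-Bya})$ | $\{\pm1\}$ | $\Theta\big(e^{-2k\operatorname{arsinh}(\pi/B)}\big)$ |
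| Exponential, $e^{-Bya}$ | $\{\pm1\}$ | $\Theta\big((B/2)^{2k}/(k!)^2\big)$ |

The proof is in Appendix C. By Theorem 4, the last two rows also give $\Pi_k$ and $\Pi_k^{\rm euc}$. In particular, logistic regression can reach excess risk $\epsilon$ in every dimension with

$$
k=\frac{\log(1/\epsilon)}{2\operatorname{arsinh}(\pi/B)}+O_B(1)
$$

attributes per example, and cannot with fewer.

## 7 Conclusion

For every convex Lipschitz loss, the best that an attribute-efficient learner can do is to solve a polynomial moment condition and shrink the solution. Choosing attributes from the current estimate achieves this with a number of examples linear in $d$.

Some questions remain. We have not determined the exact risk of general losses when $T$ is of order $d^2$ or larger, or the exact constant in the Euclidean problem. The factor $6^k$ in Theorem 1 is a worst-case bound that we have not optimized. Our lower bounds concern learners that output a predictor in $\mathcal W$, and nonlinear predictors may behave differently.

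## A Omitted Proofs for Section 4

### A.1 Proof of Proposition 1 (Duality)

**Attainment and coefficients.** For $|a|\le1/2$, one of the choices $b=a\pm1/2$ shows that the inner maximum in Definition 2 is at least $|p(a)|/2-3L/2$. The maximum is thus coercive and continuous in $p$, so its minimum is attained. The function $\sup_y\gamma_k(\tau,y)$ is $L$-Lipschitz in $\tau$, so its minimum is attained too.

Since $\Gamma_k\le L$, at an optimal $\tau$ every minimizer satisfies $|p_y|\le5L$ on $[-1/2,1/2]$. These polynomials lie in a fixed compact set, and the measurable maximum theorem lets us choose them measurably in $y$.

A polynomial of degree $n$ that is bounded by $1$ on $[-1,1]$ is bounded at a complex point $z$ by $\max_\pm|z\pm\sqrt{z^2-1}|^n$. Hence $|p_y|\le5L(2+\sqrt5)^{k-1}$ on the unit circle. Parseval's identity and Cauchy–Schwarz give

$$
\sum_j|c_{y,j}|\le5L\sqrt k\,(2+\sqrt5)^{k-1}\le6^kL,
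$$

where we used $k\le2^{k-1}$ and $\sqrt2(2+\sqrt5)<6$.

**Duality.** We use Sion's theorem [18]: infimum and supremum commute for a separately continuous convex–concave function on two convex sets, one of which is compact.

Fix $\tau$ and $y$. Replace the maximum over $(a,b)$ by a maximum over probability measures $\nu$ on $[-1,1]^2$, a weakly compact set, and exchange it with the minimum over $p$. The infimum over $p$ is $-\infty$ unless $\nu$ satisfies (1). Therefore

$$
\gamma_k(\tau,y)=\max\big\{\mathbf E_\nu[\ell(\tau a,y)-\ell(b,y)]:\nu\text{ satisfies (1)}\big\}.
$$

Taking finite mixtures over labels gives

$$
\sup_y\gamma_k(\tau,y)=\sup_{\mu\in\mathcal M_k}\mathbf E_\mu[\ell(\tau a,y)-\ell(b,y)].
$$

The expectation is convex and continuous in $\tau\in[-1,1]$. It is affine in $\mu$ and continuous in total variation. A second use of Sion's theorem finishes the proof. ∎

### A.2 Proof of Proposition 2 (Zero gap)

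For a trivial loss, take $\tau=0$ and $p_y=0$. For a polynomial loss, take $\tau=1$ and $p_y=\ell'(\cdot,y)$.

Conversely, let $\Gamma_k=0$ and let $\tau$ be optimal. Taking $b=a$ gives $\ell(\tau a,y)\le\ell(a,y)$ for all $a,y$. If $|\tau|<1$, iterating this inequality shows that $\ell$ is trivial. If $\tau=-1$, each $\ell(\cdot,y)$ is even and convex, so $\ell$ is again trivial. If $\tau=1$, then $p_y(a)$ is a subgradient at every $a$, so $\ell(\cdot,y)$ is an antiderivative of $p_y$. ∎

### A.3 Proof of Theorem 1 (Risk of Algorithm 1)

Since $|\widehat p_t|\le M$, the numbers

$$
f_t(v)=\tfrac12\big(1+\widehat p_t\langle v,x_t\rangle/M\big)
$$

lie in $[0,1]$. Step 4 adds to $G$ the vector $\widehat f_t(v)=f_t(v)\mathbf 1\{v=v_k\}/q_t(v)$.

Let $\Psi(q)=-2\sum_v\sqrt{q(v)}$. Its Bregman divergence is

$$
D_\Psi(q',q)=\sum_v\frac{\big(\sqrt{q(v)}-\sqrt{q'(v)}\big)^2}{\sqrt{q(v)}}.
$$

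The regularized-leader inequality [15, Theorem 28.5] states that, for every distribution $q$ on $V$,

$$
\sum_t\langle q_t-q,\widehat f_t\rangle
\le\frac{\Psi(q)-\Psi(q_1)}\eta
+\sum_t\Big(\langle q_t-q_{t+1},\widehat f_t\rangle-\frac{D_\Psi(q_{t+1},q_t)}\eta\Big).
$$

The first term is at most $2\sqrt{2d}/\eta$. For the second, fix $t$ and $v$, and put $r=\sqrt{q_t(v)}-\sqrt{q_{t+1}(v)}$. Then $q_t(v)-q_{t+1}(v)\le2r\sqrt{q_t(v)}$. As $\widehat f_t\ge0$, the contribution of $(t,v)$ is at most

$$
2r\sqrt{q_t(v)}\,\widehat f_t(v)-\frac{r^2}{\eta\sqrt{q_t(v)}}
\le\eta\,q_t(v)^{3/2}\widehat f_t(v)^2 .
$$

Condition on the past, the current example and $v_1,\dots,v_{k-1}$. Then $\widehat f_t$ has mean $f_t$, and $\sum_vq_t(v)^{3/2}\widehat f_t(v)^2$ has mean at most $\sum_v\sqrt{q_t(v)}\le\sqrt{2d}$. Hence

$$
\mathbf E\sum_t\langle q_t-q,f_t\rangle\le\sqrt{2d}\,(2/\eta+\eta T)=4\sqrt{dT}.
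$$

Choose $q$ whose mean is a risk minimizer $u\in\mathcal W$. Then $\langle q_t-q,f_t\rangle=\widehat p_t\langle w_t-u,x_t\rangle/(2M)$. Given the past and the current example, the $\xi_j$ are independent with mean $\langle w_t,x_t\rangle$. So $\widehat p_t$ has conditional mean $p_{y_t}(\langle w_t,x_t\rangle)$. Since $w_t$ is independent of $(x_t,y_t)$,

$$
\frac1T\sum_t\mathbf E\langle g(w_t),w_t-u\rangle\le8M\sqrt{d/T}.
$$

Now apply (2) to each $w_t$ and use the convexity of $\mathcal L_D$. ∎

### A.4 Proof of Theorem 2 (Exact minimax risk)

Fix $j\ge1$ and $\delta>0$. By Proposition 1, there is $\mu\in\mathcal M_j$ with

$$
\min_\tau\mathbf E_\mu[\ell(\tau a,y)-\ell(b,y)]\ge\Gamma_j-\delta.
$$

For $S\subseteq A\subseteq[d]$, define $D_{A,S}$ as follows. Draw $(a,b,y)\sim\mu$. Given this triple, the attributes in $A$ are independent signs, with mean $b$ on $S$ and mean $a$ on $A\setminus S$. The other attributes are zero.

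**Lemma 1 (Hidden attributes).**

(i) If $|Q\cap A|\le j$ and $|Q\cap S|\le1$, then $(x_Q,y)$ has the same law under $D_{A,S}$ and $D_{A,\emptyset}$.

(ii) If $|S|=m\ge1$, then every $w\in\mathcal W$ has excess risk under $D_{A,S}$ at least

$$
\Gamma_j-\delta-\frac L{\sqrt m}-2L\sum_{i\in S}|w_i|.
$$

*Proof.* Part (i) is immediate if $Q\cap S=\emptyset$. Let $Q\cap S=\{i\}$. Given $y$, the two probabilities of a sign pattern $z$ on $Q\cap A$ differ by

$$
\mathbf E\Big[\frac{z_i(b-a)}2\prod_{i'\in(Q\cap A)\setminus\{i\}}\frac{1+z_{i'}a}2\ \Big|\ y\Big].
$$

The product has degree less than $j$ in $a$, so the difference is zero by the definition of $\mathcal M_j$.

For (ii), put $\tau=\sum_{i\in A}w_i\in[-1,1]$. Given $(a,b,y)$, the mean of $\langle w,x\rangle$ is $\tau a+(b-a)\sum_{i\in S}w_i$. By Jensen's inequality and Assumption 1, the risk of $w$ is at least

$$
\mathbf E\,\ell(\tau a,y)-2L\sum_{i\in S}|w_i|.
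$$

The average of the attributes in $S$ has conditional mean $b$ and conditional variance at most $1/m$. The predictor that computes this average therefore has risk at most $\mathbf E\,\ell(b,y)+L/\sqrt m$. Subtracting proves (ii). ∎

To prove the theorem, take $j=k$ and $A=[d]$, and let $S$ be a uniformly random set of size $m$. We bound the excess risk averaged over $S$, so we may fix the internal randomness of the policy.

A transcript lists the labels, the queries and the answers. Let $Q_t$ be the set that it queries in example $t$. If the transcript is consistent with the policy, its probability is the product over $t$ of the probabilities of the recorded values of $(x_{t,Q_t},y_t)$.

Call a transcript *good for $S$* if $|Q_t\cap S|\le1$ for all $t$. By Lemma 1(i), a good transcript has the same probability under $D_{A,S}$ and $D_{A,\emptyset}$. Write $\mathbf P_0$ and $\mathbf E_0$ for probability and expectation under $D_{A,\emptyset}$, where the transcript is independent of $S$. Then

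$$
\mathbf P_0(\text{not good})\le T\binom k2\frac{m^2}{d^2},
\qquad
\mathbf E_0\sum_{i\in S}|\widehat w_i|\le\frac md.
$$

Excess risk is nonnegative, so we may discard the transcripts that are not good. By Lemma 1(ii), the average excess risk is at least

$$
\Gamma_k\,\mathbf P_0(\text{good})-\delta-\frac L{\sqrt m}-\frac{2Lm}d.
$$

Using $\Gamma_k\le L$ and letting $\delta\to0$ gives the stated inequality. For the limit, let $d\to\infty$ with $m$ fixed, then let $m\to\infty$, and combine with Theorem 1. ∎

### A.5 Proof of Theorem 3 (Risk of fixed policies)

**Lower bound.** Use Lemma 1 with $j=1$. Let $A$ be a uniformly random set of size $m^2$, and let $S$ be a uniformly random subset of $A$ of size $m$.

The query sets of a fixed policy are independent of $A$ and of the data. Except with probability at most $T\binom k2m^4/d^2$, each of them meets $A$ in at most one attribute. On that event, the observations have the same law under $D_{A,S}$ and $D_{A,\emptyset}$. Under the latter, $\widehat w$ is independent of $S$ given $A$, so $\sum_{i\in S}|\widehat w_i|$ has mean at most $1/m$. The argument of A.4 gives

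$$
R_k^{\rm fix}(T,d)\ge\Gamma_1-L\left(\frac1{\sqrt m}+\frac2m+\binom k2\frac{Tm^4}{d^2}\right).
$$

Let $d\to\infty$ and then $m\to\infty$.

**Upper bound.** Take an optimal solution for $\Gamma_1$. Each $p_y$ is a constant in $[-5L,5L]$, so $g=\mathbf E[p_yx]$ does not depend on $w$. Estimate each coordinate of $g$ by an average over its own $\lfloor T/d\rfloor$ examples. Let $w$ minimize $\langle\widehat g,w\rangle$ over $\mathcal W$, and output $\tau w$. By (2) and the sub-Gaussian maximal inequality, the expected excess risk is at most

$$
\Gamma_1+2\,\mathbf E\|\widehat g-g\|_\infty
\le\Gamma_1+10L\sqrt{\frac{2\log(2d)}{\lfloor T/d\rfloor}}. \qquad ∎
$$

## B Omitted Proofs for Section 5

### B.1 Upper Bounds in Theorem 4

Theorem 1 gives $\Pi_k\le\Gamma_k$. In the Euclidean problem, (2) still holds, and we use the sampling scheme of [13].

To form each of $\xi_1,\dots,\xi_{k-1}$, draw $i$ with probability $w_i^2/\|w\|_2^2$ and return $\|w\|_2^2x_i/w_i$. If $w=0$, return $0$. Given the example, these variables are independent, with mean $\langle w,x\rangle$ and second moment at most $1$. So $\widehat p$, defined as in Step 3, has mean $p_y(\langle w,x\rangle)$ and second moment at most $M^2$.

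Draw one more index $i$ uniformly. Then $d\,\widehat p\,x_ie_i$ is unbiased for $g(w)$, and its expected squared norm is at most $M^2d$. Projected gradient descent with these vectors, started at $0$ with step size $\eta$, satisfies

$$
\mathbf E\sum_t\langle g(w_t),w_t-u\rangle\le\frac1{2\eta}+\frac{\eta TM^2d}2.
$$

Optimizing $\eta$ and applying (2) gives excess risk at most $\Gamma_k+M\sqrt{d/T}$. ∎

### B.2 Proof of Theorem 4, Cases (a) and (b)

Since $\ell$ is not trivial, there are $y_0$ and $a_0$ with $\ell(a_0,y_0)<\ell(0,y_0)$. By convexity we may take $|a_0|\le1/2$. The derivative has the opposite sign to $a_0$ at some point $z_-$ between $0$ and $a_0$. By monotonicity, so does the subgradient at $z_+=-a_0$. Hence, for some $\lambda>0$,

$$
z_-\ell'(z_-,y_0)\le-\lambda,\qquad z_+\ell'(z_+,y_0)\ge\lambda,\qquad|z_\pm|\le\tfrac12. \tag{4}
$$

Put $c_\ell=\lambda/(\lambda+L)$.

**Lemma 2 (Two indistinguishable distributions).** Fix a label $y_1$ and $h\in(0,1/2]$. Suppose that $(a,\sigma)\in[-1,1]\times\{\pm1\}$ has finite support and satisfies $\mathbf E[\sigma a^j]=0$ for all $j<k$. With $z=(1-h)a$, both precision limits are at least

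$$
c_\ell\,\mathbf E\big[\ell(z,y_1)-\ell(z+h\sigma,y_1)\big].
$$

*Proof.* We may assume that this expectation is positive. Give $(a,\sigma)$ the label $y_1$. Mix the resulting law with one of the two atoms $(a,\sigma,y)=(z_\pm/(1-h),0,y_0)$, choosing the atom and its weight so that $\mathbf E[z\ell'(z,y)]=0$. By (4) and $|z\ell'|\le L$, the original law keeps weight at least $c_\ell$. From now on, expectations refer to the mixture. The subgradient inequality gives

$$
\mathbf E\,\ell(\tau a,y)\ge\mathbf E\,\ell(z,y)\qquad\text{for all }\tau\in[-1,1]. \tag{5}
$$

For $\theta=\pm1$, define $D_\theta$ by $x=(Z_1,\dots,Z_{d-1},\theta\sigma)$. Here the $Z_i$ are independent signs with mean $a$, given $(a,\sigma,y)$. In the Euclidean problem, multiply the first $d-1$ attributes by $\sqrt{(1-h)/(d-1)}$ and the last by $\sqrt h$.

Consider the probability of a label together with values of at most $k$ attributes. Its dependence on $\theta$ is through a term $\theta\,\mathbf E[\sigma P(a)]$ with $\deg P<k$, which is zero. So every policy has the same output law under $D_{+1}$ and $D_{-1}$, whatever the horizon.

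For any feasible $w$, averaging $\langle w,x\rangle$ over $\theta$ and the $Z_i$ gives $\tau a$ for some $|\tau|\le1$. By Jensen's inequality and (5), the average of the two risks of $w$ is at least $\mathbf E\,\ell(z,y)$.

Under either norm constraint, some feasible predictor for $D_\theta$ computes $(1-h)\overline Z+h\sigma$, where $\overline Z$ is the average of the $Z_i$. Its risk is at most $\mathbf E\,\ell(z+h\sigma,y)+L/\sqrt{d-1}$. Subtract and let $d\to\infty$. ∎

**Case (a).** For polynomial losses, both limits are zero by Proposition 2 and B.1.

Suppose that $\ell(\cdot,y_1)$ is not a polynomial of degree at most $k$. Then there are $k+1$ points of differentiability in $(-1,1)$ on which $\ell'(\cdot,y_1)$ agrees with no polynomial of degree less than $k$. The normalized weights of their divided difference define a law of $(z,\sigma)$ with

$$
\mathbf E[\sigma z^j]=0\quad(j<k),\qquad\mathbf E[-\sigma\ell'(z,y_1)]>0.
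$$

For small $h$, apply Lemma 2 with $a=z/(1-h)$. The expectation in the lemma is $h\,\mathbf E[-\sigma\ell'(z,y_1)]+o(h)$, which is positive.

**Case (b).** Take $\tau=1$, and let $p_y$ be the best uniform approximation to $\ell'(\cdot,y)$. Strong convexity gives

$$
\ell(a,y)-\ell(b,y)-p_y(a)(a-b)\le\mathcal E_k|a-b|-\frac\alpha2(a-b)^2\le\frac{\mathcal E_k^2}{2\alpha}.
$$

This bounds $\Gamma_k$, and hence both limits.

For the lower bound, fix a label $y$ with $E:=E_{k-1}(\ell'(\cdot,y))>0$. Note that $E\le\Lambda$. The divided difference on the Chebyshev alternation points gives a law of $(a,\sigma)$ with $\mathbf E[\sigma a^j]=0$ for $j<k$ and $\mathbf E[-\sigma\ell'(a,y)]=E$. Since $|z-a|\le h$,

$$
\mathbf E[\ell(z,y)-\ell(z+h\sigma,y)]\ge hE-\tfrac32\Lambda h^2.
$$

At $h=E/(3\Lambda)\le1/3$, the right side equals $E^2/(6\Lambda)$. Apply Lemma 2 and take the supremum over $y$. ∎

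### B.3 Proof of Theorem 4, Case (c)

Write $\Gamma=\Gamma_k$, and assume that $\Gamma>0$. Implicit constants depend only on $\ell$, and we omit the label from the notation. By Case (b) and Jackson's theorem, $\Gamma$ decays faster than every power of $k$.

Let $\tau$ and $(p_y)$ be optimal. Taking $a=b=z_-$ in Definition 2 and using (4) gives $1-\tau\le\Gamma/\lambda$.

**The dual solution takes short steps.** Because $\mathcal Y$ is finite, $\mathcal M_k$ is weakly compact. So the supremum in Proposition 1 is attained by some $\mu$. Consider the slack

$$
J(a,b)=\Gamma-\ell(\tau a)+\ell(b)+p_y(a)(a-b)\ge0.
$$

By (1) and the optimality of $\mu$, we have $\mathbf E_\mu J\le0$. Thus $J=0$ almost surely, and $\tau$ minimizes $\tau'\mapsto\mathbf E_\mu\ell(\tau'a)$ over $[-1,1]$. Since $\tau>-1$ for large $k$,

$$
\mathbf E[a\ell'(\tau a)]\le0,\qquad\mathbf E[\ell(a)-\ell(b)]\ge\Gamma. \tag{6}
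$$

We also have $J(a,a)\le\Gamma+L(1-\tau)=O(\Gamma)$. Strong convexity in $b$ gives, almost surely,

$$
0\le J\big(a,\tfrac{a+b}2\big)\le\tfrac12J(a,a)-\tfrac\alpha8(a-b)^2.
$$

So the step $s=b-a$ satisfies $|s|\le H:=C\sqrt\Gamma$ for a constant $C$. By Carathéodory's theorem, we may replace $\mu$ with a finitely supported law that preserves this bound, (1) and (6).

**Moving away from the boundary.** Put $h=k^7H=o(1)$ and $z=(1-h)a$. Since $\ell'''$ is bounded,

$$
[\ell(a+s)-\ell(a)]-[\ell(z+s)-\ell(z)]=s\int_z^a\ell''+O(hH^2).
$$

By Jackson's theorem, $\ell''$ is within $O(k^{-8})$ of a polynomial of degree $k-2$. The integral is therefore within $O(hk^{-8})$ of a polynomial in $a$ of degree less than $k$. By (1), the right side has expectation $O(Hhk^{-8}+hH^2)=o(\Gamma)$. With (6), this gives

$$
\mathbf E[\ell(z)-\ell(z+s)]\ge(1-o(1))\Gamma. \tag{7}
$$

**Cancelling the higher odd moments.** Let $P$ be an odd polynomial of degree at most $k$, and let $\|P\|$ be its supremum norm on $[-h,h]$. Taylor's theorem and three uses of the Markov brothers' inequality give

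$$
|sP'(0)-P(s)|\le(k^2H/h)^3\|P\|=\omega\|P\|,\qquad\omega:=k^{-15}.
$$

By the Hahn–Banach and Riesz theorems, the functional $P\mapsto sP'(0)-P(s)$ is represented by a signed measure on $[-h,h]$ of total variation at most $\omega$. Replace its negative part by the positive measure obtained by reflection through $0$, and then add mass at $0$. Neither operation changes integrals of odd functions. We obtain a nonnegative measure $\nu_s$ of mass exactly $\omega$ with

$$
P(s)+\int P\,d\nu_s=sP'(0).
$$

Taking $P$ to be the identity shows that $\nu_s$ has mean zero.

Given $(a,s,y)$, draw $s'$ from $(\delta_s+\nu_s)/(1+\omega)$. Its conditional mean is $s/(1+\omega)$, and its odd moments of orders between $3$ and $k$ vanish. By (1),

$$
\mathbf E[z^i(s')^j\mid y]=0\qquad\text{whenever $j$ is odd and }i+j\le k. \tag{8}
$$

Because $\nu_s$ has mean zero,

$$
\int[\ell(z+r)-\ell(z)]\,d\nu_s(r)\le\tfrac12\Lambda h^2\omega=O(H^2/k)=o(\Gamma).
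$$

So (7) also holds with $s'$ in place of $s$.

**Ruling out shrinkage.** By (6), $\mathbf E[z\ell'(z)]\le\Lambda|1-h-\tau|=o(1)$. Mix in the atom $(z,s',y)=(z_-,0,y_0)$ with weight $o(1)$, so that $\mathbf E[z\ell'(z)]\le0$. This preserves (8), and it preserves (7) for $s'$. By convexity, $\mathbf E\,\ell(\tau'z)\ge\mathbf E\,\ell(z)$ for all $\tau'\in[-1,1]$.

**The two distributions.** Let $d=2m$. Under $D_\theta$, the attributes are conditionally independent signs. The first $m$ have mean $z+\theta s'$, and the last $m$ have mean $z-\theta s'$. These means lie in $[-1,1]$.

Given $y$, the probability of any values of $k$ attributes is the expectation of a polynomial of degree at most $k$ in $(z,\theta s')$. By (8), it does not depend on $\theta$. By Jensen's inequality, the two risks of any $w\in\mathcal W$ average to at least $\mathbf E\,\ell(z)$. Under each $D_\theta$, the average of one block has risk at most $\mathbf E\,\ell(z+s')+L/\sqrt m$. Letting $m\to\infty$ gives $\Pi_k\ge(1-o(1))\Gamma$. ∎

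### B.4 Proof of Proposition 3 (Large horizons can help)

Let $\mathsf T_k$ be the Chebyshev polynomial, and let $f(a)=(\mathsf T_k(2a)-1)_+$. For even $k$, this function is convex and vanishes on $[-1/2,1/2]$. Let $L$ be its Lipschitz constant on $[-1,1]$. Use three labels, with $\ell(a,0)=f(a)$ and $\ell(a,\pm1)=\pm La$.

Each of these functions is within $1$ of a polynomial of degree at most $k$. For fixed $d$, the moments that determine the corresponding polynomial risk can all be estimated consistently. Minimizing the estimated risk gives $\Pi_k\le2$.

Let $\epsilon=\gamma_k(1,0)$, attained by $p$, and put $N=\mathsf T_k(2)\ge k$. Taking $b=\pm1/2$ shows that $|(1-4a^2)p(a)|\le4\epsilon$ on $[-1/2,1/2]$. The extremal growth property of Chebyshev polynomials then gives

$$
3|p(1)|\le4\epsilon\,\mathsf T_{k+1}(2)\le16\epsilon N.
$$

Next take $a=1$ and $b=1-1/k$. Factoring $\mathsf T_k$ over its pairs of opposite roots shows that $\mathsf T_k(2b)\le b^kN\le N/2$. Hence

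$$
\frac N2\le f(1)-f(b)\le\epsilon+\frac{p(1)}k\le\frac{19\epsilon N}{3k},
$$

so $\epsilon\ge k/13$.

For any $\tau$, we have $\gamma_k(\tau,0)\ge\epsilon-L(1-\tau)$. Taking $a=b=-1$ gives $\gamma_k(\tau,1)\ge L(1-\tau)$. The larger of these two bounds is at least $k/26$. ∎

## C Omitted Proofs for Section 6

### C.1 Squared Loss

Proposition 2 covers $k\ge2$. For $k=1$, take $\tau=1/2$ and $p_y=-y$. The expression in Definition 2 becomes $a^2/4+by-b^2\le1/2$.

For the dual, take $y=1$, $b=1/2$, and let $a$ be a sign with mean $1/2$. Then (1) holds, and

$$
\mathbf E[\ell(\tau a,y)-\ell(b,y)]=\tau^2-\tau+\tfrac34\ge\tfrac12. \qquad ∎
$$

### C.2 Absolute and Hinge Losses

**Lemma 3 (Upper bound at a kink).** Let $c\in(-1,1)$ and $E=E_k(|\cdot-c|)$. There is a polynomial $p$ of degree less than $k$ such that, for all $a,b\in[-1,1]$,

$$
|a-c|-|b-c|-p(a)(a-b)\le2E.
$$

*Proof.* Let $F$ be the best approximation, and put $e(a)=F(a)-|a-c|$. There are points $u_0<\dots<u_{k+1}$ at which $e$ alternates between $E$ and $-E$.

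A polynomial of degree at most $k-2$ that is alternately nonnegative and nonpositive at $k$ points is identically zero. Indeed, its divided difference on those points is zero and is a sum of terms of one sign, so it vanishes at all $k$ points.

We first show that $c\in\{u_1,\dots,u_k\}$. Otherwise $e$ is smooth at these $k$ local extrema, so $F''$ alternates weakly on them and $F$ is affine. Then $e$ is affine on each side of $c$. It is constant on the side containing the local extremum $u_1$. That side also contains $u_0$ or $u_2$, which contradicts alternation.

So $c=u_j$ for some $1\le j\le k$. The slope of $e$ drops by $2$ at $c$, so $c$ is not a local minimum. Thus $e(c)=E$ and $|F'(c)|\le1$.

Moreover, $F$ is convex on $[u_{j-1},u_{j+1}]$. If $F''(\xi)<0$ at an interior point, then replacing $u_j$ by $\xi$ would give $k$ points of weak alternation for the nonzero polynomial $F''$.

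It follows that $e(a)-e(c)\ge-2|a-c|$ on this interval. At its endpoints, this gives $|u_{j\pm1}-c|\ge E$. Since $e(a)-e(c)\ge-2E$ everywhere, the same inequality holds outside the interval.

Put $p(a)=(F(a)-F(c))/(a-c)$. We have shown that

$$
-2\min\{E,|a-c|\}\le(a-c)p(a)-|a-c|\le0.
$$

In particular, $|p|\le1$. Therefore

$$
\big[|a-c|-p(a)(a-c)\big]+\big[p(a)(b-c)-|b-c|\big]\le2E+0. \qquad ∎
$$

**Lemma 4 (Lower bound at a kink).** Fix $c\in(-1,1)$ and $C>0$. Suppose that, for each large $k$, a polynomial $p$ of degree less than $k$ and a number $\epsilon_k\in[0,C/k]$ satisfy

$$
|a-c|-|b-c|-p(a)(a-b)\le\epsilon_k+\frac{C|a-c|}k\qquad\text{for all }a,b\in[-1,1].
$$

Then $\liminf_kk\epsilon_k\ge2\beta\sqrt{1-c^2}$.

*Proof.* Put $e(a)=(a-c)p(a)-|a-c|$. Taking $b=c$ gives $e(a)\ge-\epsilon_k-C|a-c|/k$. For $a>c$, taking $b=1$ gives $(1-a)(p(a)-1)\le3C/k$. For $a<c$, taking $b=-1$ gives $(1+a)(-p(a)-1)\le3C/k$. Together, these show that on $(-1,1)$,

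$$
\Big|e(a)+\frac{\epsilon_k}2\Big|\le\frac{\epsilon_k}2+\frac{6C|a-c|}{k(1-a^2)}. \tag{9}
$$

We now repair this approximation away from $c$. By Jackson's theorem, some polynomial $Q$ of degree $k$ is within $O(k^{-2})$ of $(a-c)|a-c|$. Then $F_0(a)=(Q(a)-Q(c))/(a-c)$ is within $O(1/(k^2|a-c|))$ of $|a-c|$.

Fix a strictly increasing polynomial $\phi$ on $[-1,1]$ with $\phi(\pm1)=\pm1$ and $\phi(c)=0$. One can take $\phi'$ to be a suitable positive combination of $(1+a)^n$ and $(1-a)^n$, with $n$ large. Put $\kappa=1-\phi^2$. For a fixed integer $r\ge1$, define

$$
F=\kappa^r\big((a-c)p+\epsilon_k/2\big)+(1-\kappa^r)F_0.
$$

This polynomial has degree at most $k+O_r(1)$. Since $1-\kappa^r=O_r(|a-c|)$, inequality (9) gives

$$
\big|F(a)-|a-c|\big|\le\frac{\epsilon_k}2+\frac{6C\delta_r}k+O_r(k^{-2}),
\qquad
\delta_r:=\sup_{|a|<1}\frac{\kappa(a)^r|a-c|}{1-a^2}.
$$

The ratio $\kappa/(1-a^2)$ is bounded, and $\kappa^{r-1}|a-c|\to0$ uniformly. Hence $\delta_r\to0$. Apply (3) as $k\to\infty$, and then let $r\to\infty$. ∎

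**Absolute loss.** Lemma 3 gives $\Gamma_k\le2\sup_yE_k(|\cdot-y|)$. The labels $y=\pm1$ contribute zero, because their losses are affine.

To bound the supremum, note that approximating $|a-y|$ on $[-1,1]$ is the same as approximating $|u|$ on $[-(1+y),1-y]$. Fix $\delta>0$, and round both endpoints outward to nonzero multiples of $\delta$. This produces finitely many intervals $[-A,A']$, each with $A+A'\le2+2\delta$. By (3) and an affine change of variable, $k$ times the error on such an interval tends to $\beta\sqrt{AA'}\le\beta(1+\delta)$. Hence $\limsup_kk\Gamma_k\le2\beta$.

For the lower bound, let $\tau$ be optimal. Taking $a=b=y=1$ gives $1-\tau\le\Gamma_k=O(1/k)$. So $\ell(\tau a,0)\ge|a|-O(|a|/k)$. Lemma 4 applies to $p_0$, with $c=0$ and $\epsilon_k=\Gamma_k$.

**Hinge loss.** Write

$$
\ell(a,y)=\frac B2\Big|a-\frac yB\Big|+\frac{1-Bya}2.
$$

When $\tau=1$, the affine part only shifts $p_y$ by a constant. Lemma 3 and (3) therefore give $\Gamma_k\le(\beta\sqrt{B^2-1}+o(1))/k$.

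For the lower bound, put $c=1/B$ and let $\tau$ be optimal. Taking $y=1$ and $a=b=c$ gives $1-\tau\le\Gamma_k=O(1/k)$. For $a\ge0$, we have $\ell(\tau a,1)\ge\ell(a,1)$. For $a<0$, the two values differ by $O(1/k)$, while $|a-c|\ge c$. So, for all $a$,

$$
\ell(\tau a,1)\ge\ell(a,1)-O(|a-c|/k).
$$

Lemma 4 applies to $1+2p_1/B$, with $\epsilon_k=2\Gamma_k/B$, and gives the matching bound. ∎

### C.3 Logistic and Exponential Losses

Both losses satisfy the conditions of Theorem 4(b) and (c), so $\Gamma_k=\Theta(\mathcal E_k^2)$. By symmetry it is enough to consider $y=1$.

For the logistic loss, $\ell'(a,1)=\frac B2(\tanh(Ba/2)-1)$. Put $\zeta=\pi/B$ and $\rho=\zeta+\sqrt{1+\zeta^2}=e^{\operatorname{arsinh}\zeta}$. The poles of $\tanh(Ba/2)$ at $\pm i\zeta$ contribute

$$
\frac4B\cdot\frac a{a^2+\zeta^2}
=\frac8{B\sqrt{1+\zeta^2}}\sum_{j\ge0}(-1)^j\rho^{-(2j+1)}\,\mathsf T_{2j+1}(a).
$$

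The remainder has its nearest poles at $\pm3i\zeta$, so its $n$th Chebyshev coefficient is $o(\rho^{-n})$. The Chebyshev coefficients $b_n$ of $\ell'$ therefore satisfy $|b_n|=O(\rho^{-n})$ for all $n$, and $|b_n|=\Theta(\rho^{-n})$ for large odd $n$. Orthogonality and truncation give

$$
\tfrac12\max_{n\ge k}|b_n|\le\mathcal E_k\le\sum_{n\ge k}|b_n|.
$$

Hence $\mathcal E_k=\Theta(\rho^{-k})$.

For the exponential loss, we use the classical formula $E_{k-1}(f)=|f^{(k)}(\xi)|/(2^{k-1}k!)$, valid for $f\in C^k[-1,1]$ and some $\xi\in[-1,1]$. With $f(a)=-Be^{-Ba}$, it gives $\mathcal E_k=\Theta((B/2)^k/k!)$. ∎
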